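# WHAT A THRESHOLD GRAPH RETAINS: OPTIMAL RECOVERY OF PRINCIPAL SUBSPACES FROM COSINE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral supervision summarizes an embedding by thresholding its cosine similarities and keeping the leading eigenvectors of the resulting graph. Existing guarantees for this step assume random points or independent edges. We ask how much of the $K$-dimensional principal subspace of an arbitrary well-conditioned embedding survives when the threshold is tuned perfectly. The worst-case answer is a fraction of order $1/\log K$. With $r$ thresholds it is of order $\min\{1,r/\log K\}$, and no permutation-equivariant algorithm does better, even if it returns polynomially many directions. Leading eigenvectors do not attain this rate with $K$ directions. We construct isotropic embeddings that are exactly orthogonal to the $\Omega(K\log K)$ leading eigenvectors of every nondegenerate threshold graph, and we show that $O(K\log K)$ leading eigenvectors always suffice. In contrast, sampling at most $K$ eigenvectors according to their squared positive eigenvalues attains the optimal rate.

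## 1 INTRODUCTION

Similarity graphs are a standard way to turn learned features into relational structure. In SpecBridge (Anonymous, 2027), they also define a training target. The future window of a time series is embedded, two nodes are joined when their cosine exceeds a tuned threshold, and the $K$ leading adjacency eigenvectors are extracted. The loss compares these eigenvectors with the $K$ leading eigenvectors of the forecaster's Gram matrix. One side of the comparison has been thresholded and the other has not. The accompanying theory adopts an independent-edge model and notes that thresholded graphs need not satisfy it. This leaves two questions.

**Does some threshold reward a perfect forecast?** Suppose the forecaster reproduces the future embedding exactly. Its loss then measures only the disagreement between an embedding and its own graph. A poor threshold can destroy all structure, so we ask about the best one. The Gram matrix is an integral of its threshold graphs, which suggests that at least one of them should resemble it.

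**How much could any other use of the graph retain?** A failure of leading eigenvectors might be repaired by a Laplacian, a graph neural network, a larger spectral dimension, or several thresholds. To tell these remedies apart, one must separate the information absent from the graph from the information discarded by the spectral rule.

We answer both questions up to constant factors. (1) **The optimal rate.** In the worst case, $r$ threshold graphs retain a $\Theta(\min\{1,r/\log K\})$ fraction of the principal subspace. (2) **The cost of leading eigenvectors.** Reaching this rate from one graph takes $\Theta(K\log K)$ leading eigenvectors. With only $K$, a perfect forecast can receive the largest possible loss at every nondegenerate threshold. (3) **An optimal rule.** A randomized choice of at most $K$ eigenvectors attains the rate, with no distributional assumption and no eigengap condition on the graph.

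## 2 RELATED WORK

**Recovery from geometric graphs.** Araya Valdivia & De Castro (2019) estimate the Gram matrix of uniform spherical points from an isolated cluster of adjacency eigenvalues. Later work treats Gaussian mixtures (Li & Schramm, 2023), sparse high-dimensional graphs (Fernandez & Zhu, 2026), and anisotropic Gaussian points (Mao & Muthukumar, 2026). Mao & Zhang (2024) prove impossibility when there are too few nodes for the dimension. Liao et al. (2021) show that binarization preserves much of the informative eigenstructure in a two-class mixture, and that some other nonlinearities create up to two spurious eigenvectors. All these results concern random latent points. Our positive result holds for every well-conditioned configuration, and our obstructions have many more nodes than dimensions. Randomized rounding behaves differently from a fixed threshold (Achlioptas & McSherry, 2007), and the benefit of noise is also known in one-bit matrix completion (Davenport et al., 2014).

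**Deterministic spectral geometry.** Forster (2002) shows that sign matrices of low-dimensional configurations have a large singular value, without locating the singular vectors. Winter (2020) proves that the coordinates of a vertex- and edge-transitive polytope span the second eigenspace of its edge graph. Nadler & Galun (2006) describe failures of spectral clustering on multiscale data. We know of no earlier worst-case rate for recovery at the best threshold.

Several of our tools are borrowed. Logarithmic losses from passing to level sets appear in Bollobás & Nikiforov (2004) and Bilu & Linial (2006). We select thresholds by Maurey's empirical method (Pisier, 1981), and represent random subspaces by capped matrices as in Warmuth & Kuzmin (2008). Lemma 1 combines constructions of Wocjan & Beth (2005) and DeVore (2007).

## 3 METHODOLOGY

**Notation and problem statement.** An embedding is a matrix $H\in\mathbb R^{N\times D}$ with unit rows. Let $G=HH^\top$, and let $P$ project onto $K$ leading eigenvectors of $G$. Eigenvalues are listed in decreasing algebraic order. We write $J_n$ for the $n\times n$ all-ones matrix and $x_+=\max\{x,0\}$. The graph at threshold $\tau\in\mathbb R$ is

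$$[A_\tau]_{uv}=\mathbb I[u\ne v]\,\mathbb I[G_{uv}>\tau].$$

An *estimate of budget $m$* is a symmetric matrix $M$ with $0\preceq M\preceq I$ and $\operatorname{tr}M\le m$, where $m$ is an integer. These matrices are exactly the expectations of random orthogonal projectors of rank at most $m$. The fraction of the principal subspace that $M$ retains is

$$\operatorname{ov}(M)=\operatorname{tr}(PM)/K\in[0,1].$$

If the forecasting features equal the future embedding, the first term of the SpecBridge alignment loss is $K(1-\operatorname{ov}(M))$, where $M$ is the projector extracted from the future graph.

### 3.1 The Best Achievable Overlap

Let $\mathcal H_K$ be the class of embeddings with $D=K$, $N\ge4K$, and $\lambda_1(G)\le2\lambda_K(G)$. In this class the principal subspace is the whole column space of $H$, and none of its directions is weak.

A *decoder* receives $r$ thresholds and their graphs and returns an estimate. We require only equivariance: relabeling the nodes of the input graphs relabels the output in the same way. There is no computational restriction, and a randomized decoder is represented by its expected output. Define

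$$\mathcal R(K,m,r)=\sup_{\text{decoders of budget }m}\ \inf_{H\in\mathcal H_K}\ \sup_{\tau_1,\dots,\tau_r}\operatorname{ov}(M).$$

The thresholds are therefore chosen with full knowledge of the embedding.

### 3.2 Two Spectral Rules

Set $B_\tau=A_\tau$ for $\tau\ge0$, and $B_\tau=A_\tau+I-J_N$ for $\tau<0$. Given $r$ thresholds, discard those with $B_{\tau_i}=0$ and form

$$B=\sum_i\frac{B_{\tau_i}}{\|B_{\tau_i}\|_F},\qquad W=\sum_i\frac{A_{\tau_i}+\mathbb I[\tau_i<0]\,I}{\|B_{\tau_i}\|_F}.\tag{1}$$

For a single threshold, $W$ has the same ordered eigenspaces as $A_\tau$.

**Leading rule.** Let $\Pi_m(W)$ be the projector onto $m$ leading eigenvectors of $W$, averaged over a uniformly random choice within a tied eigenspace. For $m\ge N$, set $\Pi_m(W)=I$.

**Sampling rule.** Return $\phi(W)$, where

$$\phi(x)=\min\bigl\{1,\ (K-1)x_+^2/\|B\|_F^2\bigr\},\tag{2}$$

and return $0$ if $B=0$. This keeps an eigenvector of eigenvalue $x$ with probability $\phi(x)$. In a loss that is linear in the target projector, $\phi(W)$ can be used directly as a soft target. Both rules are equivariant.

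### 3.3 Theoretical Guarantees

We first bound the overlap of both rules for a general embedding. We then show that the sampling rule is optimal on $\mathcal H_K$, and that the leading rule needs a larger budget. Section 4 gives the constructions, and Appendix A gives the proofs.

**Proposition 1 (Recovery at the best thresholds).** *Let $H\in\mathbb R^{N\times D}$ have unit rows, let $2\le K\le N$, and suppose that*

$$\alpha:=\frac{\sum_{i=2}^K(\lambda_i(G)-1)}{\sqrt K\,\|G\|_F}>0.$$

*For $r\ge1$, put $\xi=\alpha^2r/(r+4+\ln D)$. There are thresholds $\tau_1,\dots,\tau_r$ such that*

$$\operatorname{ov}(\phi(W))\ge\frac\xi2,\qquad \operatorname{ov}(\Pi_m(W))\ge\frac\xi4\quad\text{for all }m\ge1+\frac{4K}{\xi}.$$

*The estimate $\phi(W)$ always has budget $K$. If $H\in\mathcal H_K$ and $K\ge8$, then $\alpha^2\ge1/8$.*

The quantity $\alpha$ measures how much of the Gram matrix is carried by its principal subspace. The ambient dimension enters only through its logarithm.

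**Theorem 1 (Optimal rate).** *Let $m\ge K\ge128$ and $r\ge1$. Put $L=\lfloor\frac17\log_2K\rfloor$ and $k=\lceil(\log_2m)/L\rceil$. Then*

$$\frac{r}{16(r+4+\ln K)}\ \le\ \mathcal R(K,m,r)\ \le\ \frac{r\,(14+\log_2k)}{L}.\tag{3}$$

*The sampling rule achieves the lower bound with budget $K$. In particular, for $K\le m\le K^{O(1)}$,*

$$\mathcal R(K,m,r)\asymp\min\Bigl\{1,\frac r{\log K}\Bigr\}.$$

Even a budget of $m=\exp(K^{o(1)})$ leaves the overlap from a bounded number of graphs tending to zero. Additional thresholds are far more effective than additional directions. Quantizing the cosines into $2^b$ intervals is equivalent to using $2^b-1$ thresholds. Hence, for polynomial budgets, the number of bits per similarity needed to guarantee overlap $1/32$ is $\log_2\log K\pm O(1)$.

Call a graph *degenerate* if it is empty, complete, or complete with a perfect matching removed.

**Theorem 2 (Failure of leading eigenvectors).** *For infinitely many $K$, there is a centered embedding $H\in\mathcal H_K$ with $H^\top H=(N/K)I$ such that, for all $m\le K\log_2K/6720$:*

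1. *Every graph $A_\tau$ is regular.*
2. *If $A_\tau$ is nondegenerate, any $m$ leading eigenvectors of $A_\tau$ are orthogonal to every column of $H$.*
3. *If $A_\tau$ is degenerate, then $\operatorname{ov}(\Pi_m(A_\tau))\le K^{-1/4}$.*

*Moreover, there is $c_0>0$ such that, for every large $K$, some $H\in\mathcal H_K$ satisfies $\sup_\tau\operatorname{ov}(\Pi_m(A_\tau))=O(K^{-1/16})$ for all $m\le c_0K\log K$.*

By Proposition 1, any $m\ge1+32K(5+\ln K)$ gives overlap at least $1/(32(5+\ln K))$ at some threshold. The leading rule therefore passes from polynomially small overlap to the optimal rate at $m\asymp K\log K$. Regularity extends the failure to the bottom eigenvectors of the unnormalized and normalized Laplacians.

This answers our first question. Suppose that the past, text, future, and forecasting features of SpecBridge all equal the embedding in Theorem 2, with $K$ large enough to allow $m=K$. At any three nondegenerate thresholds, the forecasting subspace is orthogonal to all three graph subspaces. It is thus also orthogonal to the Procrustes aggregate of the two sources, whenever that aggregate is defined. The alignment loss equals its maximum $K(1+\lambda)$, where $\lambda$ is the weight of the source term.

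**Remark 1 (Independent edges).** Suppose instead that edges are drawn independently with probabilities $(1+G_{uv})/2$. Then $2A-J_N$ differs from $G$ by $O(\sqrt N)$ in spectral norm with high probability. On $\mathcal H_K$, its leading eigenvectors have overlap tending to one when $N/K^2\to\infty$. The embedding that proves the upper bound in (3) lies in this regime. Independent edges and thresholded edges thus carry different amounts of information about the same embedding.

## 4 HARD INSTANCES

**Building blocks.** Both constructions use the following bases.

**Lemma 1.** *Let $q$ be a power of two and let $k\ge1$. There are $q^k$ orthonormal bases of $\mathbb R^{q^2}$ such that each inner product between vectors of different bases is zero or has absolute value in $[1/q,k/q]$. For $k=1$, all these inner products equal $\pm1/q$.*

The Gram matrix of a union of $\beta$ orthonormal bases is $\beta$ times a projector. We specify each embedding through its Gram matrix, since every positive semidefinite matrix with unit diagonal is one.

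**An embedding spread over many scales.** Take $K,m,L,k$ as in Theorem 1. For $z,z'\in\mathbb F_2^L$, let $\delta(z,z')$ be the largest index at which they differ, with $\delta(z,z)=0$. Put $T_{zz'}=8^{-\delta(z,z')}$. For $a=L+1,\dots,2L$, let $\Gamma_a$ be the Gram matrix of all the bases in Lemma 1 with $q=2^a$. Write $K=cL2^{5L}+K'$ with $0\le K'<L2^{5L}$, and set

$$G=\bigoplus_{a=L+1}^{2L}\Bigl(I_{c4^{2L-a}}\otimes\Gamma_a\otimes T\otimes J_{\mu_a}\Bigr)\ \oplus\ \bigl(I_{K'}\otimes J_{2^{2kL}}\bigr),\qquad \mu_a=2^{k(2L-a)}.\tag{4}$$

Block $a$ is visible only at thresholds of size about $2^{-a}$. A much larger threshold disconnects the copies of $T$. A much smaller one hides how their nodes correspond.

**An embedding outranked at every scale.** Fix $n\ge2$. Define exponents $a_1=\dots=a_6=1$ and $a_{7+l}=7\cdot2^l$ for $0\le l\le n$. Put $q_i=16^{a_i}$ and $q=q_{n+7}$. Using Lemma 1 with $k=1$, take two bases of $\mathbb R^{q_i^2}$ for each $i\le n+6$, and take $q$ bases for $i=n+7$. Let $I+C_i$ be the Gram matrix of the $i$th collection, acting on the $i$th factor of a tensor product.

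For $i\le n+6$, the eigenvalues of $C_i$ on its factor are $\pm1$, each with multiplicity $q_i^2$. The last factor has eigenvalue $q-1$ with multiplicity $q^2$. For $\epsilon\in\{\pm1\}^{n+6}$, let $V_\epsilon$ be the joint eigenspace on which $C_i=\epsilon_i$ for $i\le n+6$ and $C_{n+7}=q-1$. Since $\sum_ia_i=14\cdot2^n-1$, each $V_\epsilon$ has dimension

$$d=\prod_iq_i^2=q^4/256.$$

The whole tensor product has dimension $N_0=2^{n+6}qd$.

Call $\epsilon$ a *signal pattern* if exactly two of its first six signs are negative and all its other signs are positive. There are 15 such patterns. Let $P_0$ project onto the sum of their eigenspaces, and set

$$K=15d,\qquad G_0=\frac{N_0}{K}P_0,\qquad G=\begin{pmatrix}G_0&-G_0\\-G_0&G_0\end{pmatrix}.\tag{5}$$

The first six factors supply an eigenspace that outranks the signal at each threshold. The next $n$ factors multiply its dimension by order $2^n\asymp\log K$. The last factor makes the overlap of a random guess negligible.

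## 5 CONCLUSION & LIMITATIONS

A perfectly tuned cosine graph retains a worst-case fraction of order $1/\log K$ of the principal subspace. Sampling $K$ eigenvectors extracts this fraction, whereas ranking them requires order $K\log K$. **Limitations and future work.** The results are worst-case, and the constructions need very large $K$. They do not describe the SpecBridge experiments, where $K=4$ and $N\le12$, and we report no experiments. Proposition 1 may select negative thresholds, although it does not need them when all cosines are nonnegative. We have not determined the rate when thresholds must be nonnegative, or whether the factor $\log k$ in (3) is needed for superpolynomial budgets.

## A THEORETICAL RESULTS

### A.1 Proof of Lemma 1

*Proof.* Index the columns of a Hadamard matrix of order $q$ by $\mathbb F_q$. For each row $h$ and each polynomial $f\in\mathbb F_q[x]$ of degree at most $k$, put

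$$y_{f,h}=q^{-1/2}\sum_{x\in\mathbb F_q}h(x)\,e_{(x,f(x))}.$$

Group the polynomials into $q^k$ classes modulo constants. Within a class, distinct polynomials give disjoint supports, and distinct rows give orthogonal vectors. Each class therefore yields an orthonormal basis.

If $f$ and $f'$ lie in different classes, then $f-f'$ is nonconstant and has at most $k$ roots. The inner product is a sum of one term $\pm1/q$ per root. For $k=1$ there is exactly one root. □

### A.2 Proof of Proposition 1

*Proof.* **Integrating over thresholds.** For $s\in[-1,1]$ we have $\int_{-1}^1(\mathbb I[s>\tau]-\mathbb I[\tau<0])\,d\tau=s$. Hence

$$G-I=\int_{-1}^1B_\tau\,d\tau.$$

Let $\Lambda=\int_{-1}^1\|B_\tau\|_F\,d\tau$, and let $\nu(t)$ count the ordered pairs $u\ne v$ with $|G_{uv}|>t$. For almost every $t\in(0,1)$, we have $\nu(t)=\|B_t\|_F^2+\|B_{-t}\|_F^2$. Also,

$$\int_0^12t\,\nu(t)\,dt=\|G-I\|_F^2\le\|G\|_F^2,\qquad \sqrt{\nu(t)}\le N=\operatorname{tr}G\le\sqrt D\,\|G\|_F.$$

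Split the next integral at $D^{-1/2}$ and apply Cauchy–Schwarz to the upper part:

$$\Lambda\le\sqrt2\int_0^1\sqrt{\nu(t)}\,dt\le\sqrt2\,\|G\|_F\Bigl(1+\tfrac12\sqrt{\ln D}\Bigr).$$

Thus $\Lambda^2\le(4+\ln D)\|G\|_F^2$.

**Selecting the thresholds.** Let $Q$ project onto a $(K-1)$-dimensional subspace of $\operatorname{range}(P)\cap\mathbf 1^\perp$. Then

$$\operatorname{tr}(Q(G-I))\ge\sum_{i=2}^K(\lambda_i(G)-1)=\alpha\sqrt K\,\|G\|_F>0,$$

so $\Lambda>0$. Draw $\tau_1,\dots,\tau_r$ independently with density $\|B_\tau\|_F/\Lambda$ on $[-1,1]$. The matrix $B$ in (1) satisfies $\mathbb EB=(r/\Lambda)(G-I)$ and

$$\mathbb E\|B\|_F^2\le r+\frac{r^2}{\Lambda^2}\|G\|_F^2\le\frac{r^2}{\Lambda^2}\|G\|_F^2\cdot\frac{r+4+\ln D}{r}.$$

It follows that $\mathbb E[\operatorname{tr}(QB)-\sqrt{K\xi}\,\|B\|_F]\ge0$. The integrand vanishes when $B=0$, and $B\ne0$ has positive probability. We can therefore fix thresholds with

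$$b:=\|B\|_F>0,\qquad \operatorname{tr}(QB)\ge b\sqrt{K\xi}.\tag{6}$$

**Two spectral bounds.** By (1), $W-B$ is a nonnegative multiple of $J_N$. Hence $QW=QB$, and interlacing gives $\lambda_{i+1}(W)\le\lambda_i(B)$. Consequently,

$$\sum_{i\ge2}\lambda_i(W)_+^2\le b^2.\tag{7}$$

For any $0\preceq M\preceq I$, Cauchy–Schwarz and $M^2\preceq M$ give

$$\operatorname{tr}(QWM)\le\|QW\|_F\|MQ\|_F\le b\sqrt{\operatorname{tr}(QM)}.\tag{8}$$

**The sampling rule.** Inequality (7) holds for any thresholds and gives $\operatorname{tr}\phi(W)\le1+(K-1)=K$.

Let $E$ be the spectral projector of $W$ onto $\{x:\phi(x)=1\}$, and put $X=W_+(I-E)$. Then $(K-1)X^2=b^2(\phi(W)-E)$, so

$$\operatorname{tr}(QX)\le\sqrt{(K-1)\operatorname{tr}(QX^2)}=b\sqrt{\operatorname{tr}(Q(\phi(W)-E))}.$$

Since $W\preceq WE+X$, (6) and (8) yield

$$\sqrt{K\xi}\le\sqrt{\operatorname{tr}(QE)}+\sqrt{\operatorname{tr}(Q(\phi(W)-E))}\le\sqrt{2\operatorname{tr}(Q\phi(W))}.$$

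As $Q\preceq P$, we obtain $\operatorname{ov}(\phi(W))\ge\xi/2$.

**The leading rule.** The case $m\ge N$ is immediate because $\xi\le1$. Otherwise, (7) gives

$$W(I-\Pi_m(W))\preceq\lambda_m(W)_+I\preceq\frac b{\sqrt{m-1}}I.$$

By (6) and (8),

$$\sqrt{K\xi}\le\sqrt{\operatorname{tr}(Q\Pi_m(W))}+\frac K{\sqrt{m-1}}.$$

The last term is at most $\frac12\sqrt{K\xi}$ when $m-1\ge4K/\xi$. This proves $\operatorname{ov}(\Pi_m(W))\ge\xi/4$.

**The class $\mathcal H_K$.** Here $\lambda_1(G)\le2N/K$, so $\|G\|_F^2\le2N^2/K$. For $K\ge8$ and $N\ge4K$, the numerator of $\alpha$ is at least $N-2N/K-K\ge N/2$. Hence $\alpha^2\ge1/8$. □

### A.3 Proof of Theorem 1

*Proof.* The lower bound follows from Proposition 1. For the upper bound, we use the matrix (4).

**Membership in $\mathcal H_K$.** The off-diagonal row sums of $T$ are $\sum_{j=1}^L2^{j-1}8^{-j}<1/6$, so its spectrum lies in $[5/6,7/6]$. The matrix $\Gamma_a$ is $2^{ak}$ times a projector of rank $4^a$. Thus block $a$ has rank $c2^{5L}\le K/L$, and $G$ has rank $K$ and unit diagonal. Its nonzero eigenvalues lie in $2^{2kL}[5/6,7/6]$. Since $k\ge7$, we have $N=\operatorname{tr}G\ge4K$. Finally, $K\ge2^{7L}$ gives $K'\le KL4^{-L}\le K/L$.

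**Symmetries of the graphs.** Fix any $r$ thresholds. For block $a$, let $j_a$ be the largest $j\in\{1,\dots,L\}$ such that no $|\tau_i|$ lies in the window

$$[\,8^{-j}2^{-a},\ k2^{-a}\,].$$

Set $j_a=0$ if there is no such $j$.

A *fiber* of block $a$ is a set of nodes sharing their first two tensor indices. In each fiber, choose a vector of $\mathbb F_2^L$ supported on the first $j_a$ coordinates, and add it to the third index $z$ of every node of that fiber. We claim that the resulting permutation preserves all $r$ graphs. This is trivial if $j_a=0$, so assume $j_a\ge1$.

Entries within a fiber are unchanged because $\delta$ is translation invariant. Entries between blocks remain zero. An entry between two fibers of block $a$ has the form $g\,8^{-\delta(z,z')}$, where $g$ depends only on the fibers and either $g=0$ or $2^{-a}\le|g|\le k2^{-a}$. This entry is unchanged if $g=0$ or $\delta(z,z')>j_a$. Otherwise, $\delta$ is at most $j_a$ both before and after the permutation. The old and new entries then have the same sign, and their absolute values lie in the window for $j_a$. No threshold separates them, which proves the claim.

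**Averaging over the symmetries.** The output $M$ of any decoder commutes with these permutations. Therefore $\operatorname{tr}(PM)=\operatorname{tr}(\bar PM)$, where $\bar P$ is the average of the conjugates of $P$ under independent uniform translations.

On block $a$, the projector $P$ equals $I\otimes2^{-ak}\Gamma_a\otimes I\otimes J_{\mu_a}/\mu_a$. Let $E_a$ be the average of the permitted translation matrices on $\mathbb R^{\mathbb F_2^L}$. It is a projector of rank $2^{L-j_a}$. Averaging replaces the third factor $I$ by $E_a$ between distinct fibers and preserves it within a fiber. Hence the corresponding block of $\bar P$ is

$$I\otimes\Bigl[\,2^{-ak}\Gamma_a\otimes E_a+2^{-ak}I\otimes(I-E_a)\Bigr]\otimes\frac{J_{\mu_a}}{\mu_a}.$$

The first summand gives a projector of rank at most $2^{-j_a}K/L$. The direct sum of the second summands has spectral norm at most $2^{-kL}\le1/m$. Using $0\preceq M\preceq I$ and $\operatorname{tr}M\le m$, and including the remainder block, we obtain

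$$\operatorname{ov}(M)\le\frac1L\sum_a2^{-j_a}+\frac1L+\frac1K.\tag{9}$$

**Counting the visible scales.** Blocks with $j_a=L$ contribute at most $L2^{-L}\le1$ to the sum. If $j_a<L$, some $|\tau_i|$ lies in the window for $j_a+1$. Assign block $a$ to that threshold. With $x=|\tau_i|2^a$, we then have

$$0<x\le k,\qquad 2^{-j_a}\le\min\{1,2x^{1/3}\}.$$

For a fixed threshold, the values of $x$ belong to a geometric progression of ratio two. At most $1+\log_2k$ of them lie in $(1,k]$. Those in $(0,1]$ contribute at most $2/(1-2^{-1/3})<10$. Thus

$$\sum_a2^{-j_a}\le1+r(11+\log_2k).$$

Substituting into (9) and using $K\ge L$ proves (3). □

### A.4 Proof of Theorem 2

*Proof.* We use the matrix (5).

**Entries of the Gram matrix.** For $S\subseteq\{1,\dots,n+7\}$, write $C_S=\prod_{i\in S}C_i$. Let $e_j(w)$ be the coefficient of $x^j$ in $(1+x)^{6-w}(1-x)^w$. This is the $j$th elementary symmetric polynomial of six signs of which $w$ are negative.

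The projector onto $V_\epsilon$ is $q^{-1}(I+C_{n+7})\prod_{i\le n+6}(I+\epsilon_iC_i)/2$. Summing over the signal patterns gives

$$G_0=\sum_Sg_{|S\cap\{1,\dots,6\}|}\,C_S,\qquad g_j=e_j(2)\Big/\binom6j,$$

$$(g_0,\dots,g_6)=\bigl(1,\tfrac13,-\tfrac1{15},-\tfrac15,-\tfrac1{15},\tfrac13,1\bigr).$$

Each $C_i$ has zero diagonal. Thus $G_0$ has unit diagonal, and (5) defines a centered isotropic embedding in $\mathcal H_K$. Moreover, $[C_S]_{uv}$ can be nonzero only if $u$ and $v$ differ in exactly the tensor coordinates $S$. The matrices $C_S$ therefore have disjoint supports.

Define the *level* of $S$ as $s=\sum_{i\in S}a_i$, and write $s=7p+j$ with $0\le j\le6$. Then $j=|S\cap\{1,\dots,6\}|$, and the binary digits of $p$ specify the rest of $S$. The nonzero entries of $G_0$ at level $s$ have absolute value $|g_j|16^{-s}$. These values decrease strictly with $s$, because $1/15\le|g_j|\le1$.

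All rows of a given $C_S$ have the same number of nonzero entries. After the doubling in (5), all rows of $G$ contain the same multiset of values. This proves assertion 1.

**Eigenvalues of the levels.** The sign matrix of the level-$s$ entries of $G_0$ is

$$Z_s=16^s\operatorname{sgn}(g_j)\sum_{S\text{ of level }s}C_S.$$

Suppose that $w$ of the first six signs of $\epsilon$ are negative. Then $Z_s$ acts on $V_\epsilon$ as the scalar

$$\omega_s\,\sigma_j(w)\,\chi_p(\epsilon),\qquad \sigma_j(w)=\operatorname{sgn}(g_j)\,e_j(w).\tag{10}$$

Here $\chi_p(\epsilon)$ is the product of the signs $\epsilon_{7+l}$ over those $l<n$ for which bit $l$ of $p$ equals one. The weight $\omega_s$ equals $16^s$ if $p<2^n$, and $(q-1)16^s$ otherwise. In particular, $\omega_{s+1}\ge16\omega_s$.

| $w$ | $j=0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|---|
| 2 (signal) | 1 | 2 | 1 | 4 | 1 | 2 | 1 |
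| 0 | 1 | **6** | −15 | −20 | −15 | **6** | 1 |
| 1 | 1 | 4 | −5 | 0 | **5** | −4 | −1 |
| 3 | 1 | 0 | **3** | 0 | −3 | 0 | −1 |
| 6 | 1 | −6 | −15 | **20** | −15 | −6 | 1 |

Table 1: Values of $\sigma_j(w)$. The bold entries are used to outrank the signal.

**Outranking the signal.** Fix a level $t=7p+j\ge1$, and put $Z_{\le t}=\sum_{s\le t}Z_s$. By (10), $\operatorname{range}(P_0)$ lies in a single eigenspace of $Z_{\le t}$.

Choose $w=3,6,1$ when $j=2,3,4$, respectively, and choose $w=0$ otherwise. Fix six signs of which $w$ are negative. Choose the other $n$ signs so that $\chi_p(\epsilon)=1$ and, if $p\ge1$, $\chi_{p-1}(\epsilon)=1$. These are at most two homogeneous linear conditions over $\mathbb F_2$, so there are at least $2^{n-2}$ choices.

Compare the terms (10) for such an $\epsilon$ with those for the signal. By Table 1, the largest level $s^*\le t$ at which they differ is

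$$s^*=\begin{cases}t,&1\le j\le5,\\ t-1,&j=6,\\ t-2,&j=0.\end{cases}$$

At that level, the term for $\epsilon$ is larger by at least $2\omega_{s^*}$. At each lower level $s$, the terms differ by at most $24\omega_s$. The total difference is therefore at least

$$2\omega_{s^*}-24\sum_{s<s^*}\omega_s\ge\Bigl(2-\frac{24}{15}\Bigr)\omega_{s^*}>0.$$

Thus at least $2^{n-2}d$ eigenvalues of $Z_{\le t}$, counted with multiplicity, strictly exceed the signal eigenvalue. Since $K=15d<q^4=2^{112\cdot2^n}$, we have

$$m\le K\log_2K/6720\le2^{n-2}d.\tag{11}$$

**Passing to the graphs.** Call vectors of the form $(v,-v)$ *odd*. The principal subspace consists of the odd vectors with $v\in\operatorname{range}(P_0)$. For $-1\le\tau<1$, the matrix $A_\tau+I$ preserves the odd vectors and acts on $v$ as

$$\mathbb I[G_0>\tau]-\mathbb I[-G_0>\tau],$$

with indicators taken entrywise. This matrix keeps the signs of the entries of absolute value greater than $\tau$ when $\tau\ge0$, and at least $|\tau|$ when $\tau<0$. It therefore equals $Z_{\le t}$ for some $t\ge0$.

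The level-one entries have absolute value $1/48$. If $-1/48\le\tau<1/48$, then $t\ge1$. By (11), any $m$ leading eigenvectors of $A_\tau$ have eigenvalues strictly above the signal eigenvalue, so they are orthogonal to the principal subspace.

For every other $\tau$, the graph is empty, complete, or complete minus the antipodal matching. All odd vectors then lie in one eigenspace, of dimension at least $N_0$. On this eigenspace $\Pi_m(A_\tau)$ is a scalar, so

$$\operatorname{ov}(\Pi_m(A_\tau))\le\frac m{N_0}\le\frac1{256q}\le K^{-1/4}.$$

This proves assertions 2 and 3.

**All large dimensions.** Write $K_n$ for the dimension just constructed, so that $K_{n+1}=(256/15)K_n^2$. Given a large $K$, take the largest $n$ with $K_n\le\sqrt K$. Then $K_n\gtrsim K^{1/4}$. Write $K=cK_n+K'$ with $0\le K'<K_n$. Before doubling in (5), replace $G_0$ by

$$(I_c\otimes G_0)\oplus\bigl(I_{K'}\otimes J_{\lceil N_0/K_n\rceil}\bigr).$$

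The resulting embedding belongs to $\mathcal H_K$. The action of each graph on odd vectors is block diagonal, and the multiplicities used above are multiplied by $c$. For $m\le cK_n\log_2K_n/6720$, the same two cases give

$$\operatorname{ov}(\Pi_m(A_\tau))\le K_n^{-1/4}+K'/K=O(K^{-1/16})$$

at every threshold. Since $cK_n\log_2K_n\gtrsim K\log K$, the final assertion follows. □
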